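\documentclass[12pt,a4paper]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title[Minimum distance estimation of quantile inequality curves]{An elementary proof of the limit theorem for minimum distance estimators of quantile inequality curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The quantile Zenga curve of a parametric model can be estimated by minimising its distance from the empirical curve. Pi\k{a}tek derived the asymptotic properties of this estimator from a general theorem of Millar and a functional limit theorem for the empirical curve. We give a short direct proof in which the only limit theorem is the central limit theorem in $\R^d$. The assumption that the empirical process converges turns out to be unnecessary. We also show that the existence and uniqueness of an exact minimiser do not follow from the original assumptions, and we prove them for continuous and for continuously differentiable models, respectively. All the assumptions are verified for the Weibull model.
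\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The Zenga curve \cite{Zenga} and the $D$ curve \cite{DG} describe inequality by comparing the mean incomes of a poorer and a richer part of a population. Replacing the means by medians gives curves which require no moment assumptions, see \cite{PS} and \cite{JP}. Let $X$ be a positive random variable with cumulative distribution function (cdf) $F_\theta$ and quantile function (qf) $Q_\theta(p)=\inf\{x:F_\theta(x)\ge p\}$. The quantile Zenga curve is
\begin{equation}\label{eq:qz}
qZ_\theta(t)=1-\frac{Q_\theta(u)}{Q_\theta(v)},\qquad u=\frac t2,\quad v=\frac{1+t}2,\quad t\in(0,1).
\end{equation}
The letters $u$ and $v$ keep this meaning throughout. The quantile $D$ curve $qD_\theta$ is given by the same formula with $v=1-t/2$.

Pi\k{a}tek \cite{Piatek} proposed a minimum distance (MD) estimator of $\theta$ based on \eqref{eq:qz}. His main result, Theorem 3.4 of \cite{Piatek}, states that the estimator exists, is unique, has a linear expansion and has a Gaussian limit. Its proof rests on two earlier theorems. The first is Millar's theorem on MD estimators in Hilbert spaces \cite[Theorem 3.6]{Millar}, which assumes that the normalised empirical curve converges in distribution in the Hilbert space. The second is Theorem 5.7 of Jokiel-Rokita and Pi\k{a}tek \cite{JP}, which is obtained from a uniform approximation of the quantile process by a Brownian bridge. It gives convergence on compact subintervals of $(0,1)$, so tail estimates are still needed to reach $L^2(0,1)$.

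The proof given here uses neither of these theorems, nor any other functional limit theorem. To first order, the estimator depends on the empirical curve through finitely many inner products. For inner products it is enough to linearise the curve at each point separately, because a sequence which is bounded in $L^2$ and tends to zero pointwise also tends to zero weakly. Thus no tightness argument is needed. No density is needed either, since a qf is differentiable almost everywhere.

Several of the ingredients are known. The comparison with the minimiser of a linearised problem is the standard device of MD theory, see Pollard \cite{Pollard}, Millar \cite{Millar}, Pakes and Pollard \cite{PP} and H\"opfner \cite[Chapter 2]{Hopfner}. Our version is closest to that of \cite{PP}, and it is shorter because the remainder here is not random. The linearisation of a single sample quantile follows Ghosh \cite{Ghosh}. The passage from pointwise limits to integrals is in the spirit of Cremers and Kadelka \cite{CK}. For uniqueness we differentiate with respect to the data, as Cox \cite{Cox} does, and use a concavity property of the squared distance to a set which is familiar from Asplund \cite{Asplund}. What we add is the removal of the convergence assumption (Lemma \ref{lem:clt}) and a uniqueness proof without second derivatives.

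One clause of the original theorem needs a correction. Its assumptions imply that approximate minimisers exist and are unique up to $o_P(n^{-1/2})$. They do not imply that an exact minimiser exists, or that it is unique. We prove the former when $\theta\mapsto qZ_\theta$ is continuous and the latter when it is continuously differentiable, and we show that neither condition can be omitted. The four asymptotic formulas of the theorem are proved with no additional condition.

Section \ref{sec:md} defines the estimator and lists the assumptions. The whole proof is in Section \ref{sec:prop}. The assumptions are checked for the Weibull distribution in Section \ref{sec:weibull}, and the two counterexamples are given in Section \ref{sec:examples}. Section \ref{sec:concl} sums up.

\section{Minimum distance estimator}\label{sec:md}

Let $\theta_0$ be an interior point of $\Theta\subset\R^d$, and let $X_1,\dots,X_n$ be independent observations with cdf $F=F_{\theta_0}$ and qf $Q=Q_{\theta_0}$. The empirical curve $qZ_n$ is obtained by putting the empirical qf $Q_n(p)=X_{(\lceil np\rceil)}$ into \eqref{eq:qz}. All the curves take values in $[0,1)$, and we regard them as elements of $\cH=L^2(0,1)$, with norm $\|\cdot\|$. Put
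\[
\xi_n(\theta)=qZ_n-qZ_\theta,\qquad e_n=\xi_n(\theta_0).
\]
A \emph{minimiser} is a point of $\Theta$ at which $\|\xi_n(\cdot)\|$ attains its infimum. By an \emph{MD estimator} we mean any sequence $\hat\theta_n$ such that
\begin{equation}\label{eq:md}
\|\xi_n(\hat\theta_n)\|\le\inf_{\theta\in\Theta}\|\xi_n(\theta)\|+o_P(n^{-1/2}).
\end{equation}
Such sequences always exist. Any sequence which is a minimiser with probability tending to one satisfies \eqref{eq:md}, so the estimator of \cite{Piatek} is included. If $\hat\theta_n$ is not measurable, probabilities are understood as outer probabilities.

Four assumptions are named in \cite{Piatek}. As $\xi_n(\theta)-\xi_n(\theta_0)=qZ_{\theta_0}-qZ_\theta$ is not random, they take the following form.
\begin{itemize}
\item[(A1)] \emph{Identifiability.} For every $\varepsilon>0$, $\inf\{\|qZ_\theta-qZ_{\theta_0}\|:|\theta-\theta_0|\ge\varepsilon\}>0$.
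\item[(A2)] \emph{Differentiability.} There is an injective linear map $T:\R^d\to\cH$ such that
\[
\xi_n(\theta_0+h)=e_n+Th+r(h),\qquad \|r(h)\|=o(|h|)\quad\text{as }h\to0.
\]
Here $T$ and $r$ depend neither on $n$ nor on the sample.
\item[(A3)] \emph{Boundedness.} $\|e_n\|=O_P(n^{-1/2})$.
\item[(A4)] \emph{Convergence.} $\sqrt n\,e_n$ converges in distribution in $\cH$.
\end{itemize}
Clearly (A4) implies (A3). We shall use only (A1)--(A3).

Let $\pi$ be the orthogonal projection onto the range of $T$, and let $T^{-1}$ be the inverse of $T$ on this range. With $B$ a standard Brownian bridge, define for almost every $t$
\[
G(t)=a(t)B(u)-b(t)B(v),\qquad a(t)=\frac{Q'(u)}{Q(v)},\quad b(t)=\frac{Q(u)Q'(v)}{Q(v)^2}.
\]
This is the process denoted by $G^E(t;\theta_0)$ in \cite{Piatek}.

\section{Properties of the estimator}\label{sec:prop}

We begin with two lemmas. The first gives the limit law, and the second is used only for uniqueness.

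\begin{lemma}\label{lem:clt}
If {\rm(A3)} holds, then $\E\|G\|^2<\infty$ and $\sqrt n\,\pi e_n\xrightarrow{d}\pi G$.
\end{lemma}

\begin{proof}
We may take $X_i=Q(U_i)$ with $U_i$ independent and uniform on $(0,1)$. Then $Q_n=Q\circ V_n$, where $V_n$ is the empirical qf of $U_1,\dots,U_n$. Put
\[
W_n=\sqrt n\,e_n,\qquad \alpha_n(p)=\frac1{\sqrt n}\sum_{i=1}^n(\one\{U_i\le p\}-p),\qquad \gamma_n(p)=\sqrt n\,(V_n(p)-p).
\]

\emph{Step 1: linearisation at a point.} For fixed $p\in(0,1)$ we have the classical relation
\begin{equation}\label{eq:ghosh}
\gamma_n(p)=-\alpha_n(p)+o_P(1).
\end{equation}
Indeed, for fixed $x$ and large $n$, $\gamma_n(p)\le x$ holds if and only if $-\alpha_n(p+x/\sqrt n)\le x$. The difference $\alpha_n(p+x/\sqrt n)-\alpha_n(p)$ is centred, with variance at most $|x|/\sqrt n$. Apply this to the finitely many $x\in\varepsilon\mathbb Z$ with $|x|\le L+2\varepsilon$. Outside an event of vanishing probability, $|\alpha_n(p)|\le L$ then implies $|\gamma_n(p)+\alpha_n(p)|\le2\varepsilon$. Since $P(|\alpha_n(p)|>L)\le L^{-2}$, we get \eqref{eq:ghosh}.

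For almost every $t$, the map $(x,y)\mapsto Q(x)/Q(y)$ is differentiable at $(u,v)$, with gradient $(a(t),-b(t))$. For such $t$, \eqref{eq:ghosh} gives
\begin{equation}\label{eq:point}
W_n(t)=S_n(t)+o_P(1),\qquad S_n(t)=a(t)\alpha_n(u)-b(t)\alpha_n(v).
\end{equation}
Note that $S_n$ is a normalised sum of independent copies of a centred process which has the same covariance function as $G$.

\emph{Step 2: integrability.} Let $\sigma(t)^2=\E G(t)^2$. By (A3) there is $M$ such that each event $\Omega_n=\{\|W_n\|\le M\}$ has probability at least $3/4$. By \eqref{eq:point}, $W_n(t)\xrightarrow{d}N(0,\sigma(t)^2)$, so $P(|W_n(t)|\ge\sigma(t)/2)\ge1/2$ for large $n$. Hence $\liminf_n\E[W_n(t)^2\one_{\Omega_n}]\ge\sigma(t)^2/16$ for almost every $t$, and Fatou's lemma yields
\[
\E\|S_n\|^2=\E\|G\|^2=\int_0^1\sigma(t)^2\,dt\le16M^2.
\]

\emph{Step 3: inner products.} Put $D_n=W_n-S_n$ and $\delta_n=\min(|D_n|,1)$. As $|D_n|\le(1+|D_n|)\delta_n$, for every $g\in\cH$ we have
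\[
|\langle D_n,g\rangle|\le(1+\|D_n\|)\,\|g\delta_n\|.
\]
The first factor is $O_P(1)$ by (A3) and Step 2. The second is $o_P(1)$, because
$\E\|g\delta_n\|^2=\int_0^1g(t)^2\,\E\delta_n(t)^2\,dt\to0$
by \eqref{eq:point} and dominated convergence. Since $\pi$ has finite rank, $\pi W_n=\pi S_n+o_P(1)$. Finally, $\pi S_n\xrightarrow{d}\pi G$ by the central limit theorem in $\R^d$.
\end{proof}

\begin{lemma}\label{lem:ties}
Let $F$ be continuous. Almost surely, any two minimisers $\theta,\theta'$ satisfy
\[
\int_{I_k}(1-qZ_n)(qZ_{\theta'}-qZ_{\theta})\,dt=0,\qquad I_k=\Big(\frac{2(k-1)}n,\frac{2k}n\Big],\quad 1\le k\le\frac n2.
\]
\end{lemma}

\begin{proof}
Fix $k$ and all order statistics except $x=X_{(k)}$. This one occurs in $qZ_n$ only as the numerator on $I_k$. Thus $qZ_n=y-xz$, where $y\in\cH$ and $z(t)=\one_{I_k}(t)/Q_n(v)$ do not depend on $x$. For each $\theta$,
\[
\|\xi_n(\theta)\|^2-x^2\|z\|^2=\|y-qZ_\theta\|^2-2x\langle z,y-qZ_\theta\rangle
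\]
is an affine function of $x$. The infimum of these functions over $\theta$ is finite and concave, and each minimiser gives a supporting line to it at $x$. Except for countably many $x$ the supporting line is unique, and then $\langle z,qZ_{\theta'}-qZ_\theta\rangle=0$. Multiplied by $x$, this is the required identity.

The infimum is continuous in the sample, so the exceptional samples form a Borel set. The order statistics have the law $n!\,F^{\otimes n}$ restricted to $\{x_1<\dots<x_n\}$, and $F$ has no atoms. By Fubini's theorem the exceptional set has probability zero.
\end{proof}

We can now prove Theorem 3.4 of \cite{Piatek}, with the correction described in Section \ref{sec:intro}. The continuity of $F$ in part (c) is also assumed in the original proof, through \cite[Theorem~5.7]{JP}.

\begin{theorem}\label{thm:main}
Assume {\rm(A1)--(A3)}.

{\rm(a)} Every MD estimator satisfies
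\begin{align}
\xi_n(\hat\theta_n)&=(1-\pi)\xi_n(\theta_0)+o_P(n^{-1/2}),\label{eq:m1}\\
\hat\theta_n-\theta_0&=-T^{-1}\pi\,\xi_n(\theta_0)+o_P(n^{-1/2}),\label{eq:m2}\\
\sqrt n\,\big(\xi_n(\hat\theta_n)-\xi_n(\theta_0)\big)&\xrightarrow{d}\pi G\quad\text{in }\cH,\label{eq:m3}\\
\sqrt n\,(\hat\theta_n-\theta_0)&\xrightarrow{d}-T^{-1}\pi G\quad\text{in }\R^d.\label{eq:m4}
\end{align}
In particular, any two MD estimators differ by $o_P(n^{-1/2})$.

{\rm(b)} If $\theta\mapsto qZ_\theta\in\cH$ is continuous near $\theta_0$, then a minimiser exists with probability tending to one.

{\rm(c)} If this map is continuously differentiable near $\theta_0$ and $F$ is continuous, then the minimiser is unique with probability tending to one.
\end{theorem}

\begin{proof}
By (A2) near $\theta_0$ and (A1) elsewhere, there is $c>0$ such that for all $\theta\in\Theta$
\begin{equation}\label{eq:loc}
c\min(|\theta-\theta_0|,1)\le\|qZ_\theta-qZ_{\theta_0}\|\le\|\xi_n(\theta)\|+\|e_n\|.
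\end{equation}

(a) Put $h_n=\hat\theta_n-\theta_0$ and $h_n^*=-T^{-1}\pi e_n$, so that $e_n+Th_n^*=(1-\pi)e_n$. By \eqref{eq:md} we have $\|\xi_n(\hat\theta_n)\|\le\|e_n\|+o_P(n^{-1/2})$, so \eqref{eq:loc} and (A3) show that $h_n$ and $h_n^*$ are $O_P(n^{-1/2})$. Hence $r(h_n)$ and $r(h_n^*)$ are $o_P(n^{-1/2})$. The point $\theta_0+h_n^*$ lies in $\Theta$ with probability tending to one, and comparing $\hat\theta_n$ with it in \eqref{eq:md} gives
\[
\|e_n+Th_n\|\le\|(1-\pi)e_n\|+o_P(n^{-1/2}).
\]
By Pythagoras' theorem and (A3),
\[
\|T(h_n-h_n^*)\|^2=\|e_n+Th_n\|^2-\|(1-\pi)e_n\|^2=o_P(n^{-1}).
\]
This is \eqref{eq:m2}, and inserting it into (A2) gives \eqref{eq:m1}. Lemma \ref{lem:clt} now yields \eqref{eq:m4}, and also \eqref{eq:m3}, since $-\pi G$ has the same law as $\pi G$.

(b) Let $U\subset\Theta$ be a closed ball with centre $\theta_0$ and radius $\rho\le1$ on which the map is continuous. The event $2\|e_n\|<c\rho$ has probability tending to one. On this event, \eqref{eq:loc} gives $\|\xi_n(\theta)\|>\|\xi_n(\theta_0)\|$ for $\theta\notin U$. So the minimum over the compact set $U$ is global, and all minimisers lie in $U$.

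(c) For $g\in\cH$ and $s\in[0,1]$ put $Kg(s)=\int_0^s(1-qZ_{\theta_0})g\,dt$. As $0<1-qZ_{\theta_0}\le1$, the operator $K$ is injective and $\|Kg\|_\infty\le\|g\|$. Hence there is $\kappa>0$ with $\|KTh\|_\infty\ge2\kappa|h|$ for all $h\in\R^d$. The derivative of $r$ is continuous and vanishes at $0$, so we can choose $U$ in (b) such that $r$ is $\kappa$-Lipschitz on $U-\theta_0$.

Let $\theta,\theta'\in U$ be minimisers and let $w=qZ_{\theta'}-qZ_\theta$. Then $\|w-T(\theta-\theta')\|\le\kappa|\theta-\theta'|$. Given $s\in[0,1]$, let $s'$ be the largest multiple of $2/n$ not exceeding $s$. Since $1-qZ_{\theta_0}=(1-qZ_n)+e_n$, Lemma \ref{lem:ties} gives
\[
Kw(s)=\int_0^{s'}e_nw\,dt+\int_{s'}^s(1-qZ_{\theta_0})w\,dt.
\]
By the Cauchy--Schwarz inequality,
\[
\kappa|\theta-\theta'|\le\|Kw\|_\infty\le\big(\|e_n\|+\sqrt{2/n}\,\big)(\|T\|+\kappa)\,|\theta-\theta'|.
\]
The coefficient on the right is $o_P(1)$. When it is smaller than $\kappa$, we get $\theta=\theta'$.
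\end{proof}

\begin{remark}
If $\sqrt n\,e_n\xrightarrow{d}G$ in $\cH$ is simply assumed, then Lemma \ref{lem:clt} is not needed. In that case \eqref{eq:loc} and the paragraph after it are the whole proof of \eqref{eq:m1}--\eqref{eq:m4}, and they are valid for any Hilbert norm.
\end{remark}

\begin{corollary}
Assume {\rm(A1)--(A3)}. Let $\eta_1,\dots,\eta_d$ be the partial derivatives of $qZ_\theta$ at $\theta_0$, and let $R(s,t)=\E\,G(s)G(t)$. Then $\sqrt n\,(\hat\theta_n-\theta_0)\xrightarrow{d}N(0,C^{-1}AC^{-1})$, where
\[
C_{ij}=\langle\eta_i,\eta_j\rangle,\qquad A_{ij}=\int_0^1\!\!\int_0^1\eta_i(s)\eta_j(t)R(s,t)\,ds\,dt.
\]
\end{corollary}

\begin{proof}
We have $Th=-\sum_ih_i\eta_i$, so $-T^{-1}\pi G=C^{-1}(\langle G,\eta_i\rangle)_{i\le d}$. Since $\E\|G\|^2<\infty$, the vector of inner products has covariance matrix $A$ by Fubini's theorem.
\end{proof}

For $d=1$ the variance is $A/C^2$. The expression $C^{-1}AC$ printed in the proof of \cite[Corollary 3.6]{Piatek} should be replaced accordingly.

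\begin{remark}
About $v$ we have used only that it is a nonconstant affine function of $t$ with values in $(1/2,1)$. Hence this section applies to $qD$ without change.
\end{remark}

\section{Weibull distribution}\label{sec:weibull}

The scale parameter of the Weibull distribution cancels in \eqref{eq:qz}, so we take $Q_\beta(p)=[-\log(1-p)]^{1/\beta}$ with $\beta>0$. To check (A3) we use an inequality of Bobkov and Ledoux \cite[Theorem 5.1]{BL}. If a distribution on $(0,1)$ has a positive continuous density, qf $\tilde Q$ and empirical qf $\tilde Q_n$, then
\begin{equation}\label{eq:BL}
\E\|\tilde Q_n-\tilde Q\|^2\le\frac2{n+1}\int_0^1p(1-p)\,\tilde Q'(p)^2\,dp.
\end{equation}

\begin{corollary}
All parts of Theorem \ref{thm:main} hold in the Weibull model, for every $\beta_0>0$. Moreover, for each $n\ge2$ there is almost surely at most one minimiser.
\end{corollary}

\begin{proof}
We have $qZ_\beta=1-e^{-\ell/\beta}$ with $\ell(t)=\log(Q_1(v)/Q_1(u))>0$. The first two derivatives in $\beta$ are bounded uniformly in $t$ and locally uniformly in $\beta$, and the first is negative. This gives (A2), continuous differentiability in $\cH$ and, by monotonicity, (A1). The difference of two distinct curves has a constant nonzero sign, so the last assertion follows from Lemma \ref{lem:ties} with $k=1$.

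For (A3), apply \eqref{eq:BL} to $X/(1+X)$, whose qf is $\tilde Q=Q/(1+Q)$. With $\lambda=1/\beta_0$ and $p=1-e^{-x}$, the integral in \eqref{eq:BL} equals
\[
\lambda^2\int_0^\infty\frac{(1-e^{-x})\,x^{2\lambda-2}}{(1+x^\lambda)^4}\,dx<\infty.
\]
Next, $Q(u)/Q(v)=\psi(\tilde Q(u),\tilde Q(v))$ with $\psi(x,y)=x(1-y)/((1-x)y)$, and likewise for the empirical qf. Choose $\varepsilon>0$ with $\varepsilon<\tilde Q(1/2)<1-\varepsilon$. With probability tending to one, $\tilde Q_n(1/2)$ satisfies the same inequalities. As $\psi$ is Lipschitz on $[0,1-\varepsilon]\times[\varepsilon,1]$, the norm $\|e_n\|$ is then at most a constant times $\|\tilde Q_n-\tilde Q\|=O_P(n^{-1/2})$.
\end{proof}

\section{Counterexamples}\label{sec:examples}

This section is not used in the proof of Theorem \ref{thm:main}. It shows that (A1)--(A4) imply neither the existence nor the uniqueness of a minimiser, even when $\theta\mapsto qZ_\theta$ is one-to-one.

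Let $\theta_0=0$ and let the observations be uniform on $(0,1)$. In the notation of Lemma~\ref{lem:clt},
\[
\sqrt n\,e_n(t)=\frac{u\gamma_n(v)-v\gamma_n(u)}{vV_n(v)}.
\]
The process $\gamma_n$ converges in distribution to a Brownian bridge in the supremum norm \cite[Chapter 3]{SW}, and $v>1/2$. So (A4) holds, with limit $G$, and hence so does (A3).

If $f\in C^1[0,1]$ vanishes at $0$ and $1$ and $|f'|\le1/4$, then $qZ_0+f$ is again a $qZ$ curve. It belongs to the qf which equals $u-vf(t)$ at $u=t/2$ and is the identity on $[1/2,1]$. Put $\eta(t)=\sqrt{30}\,t(1-t)$, so that $\|\eta\|=1$. Both examples have the form
\[
qZ_\theta=qZ_0+f_\theta,\qquad f_\theta(0)=f_\theta(1)=0,\qquad \|f_\theta'-\theta\eta'\|_\infty=O(\theta^2).
\]
On a small open interval $\Theta$ around $0$ this defines a model satisfying (A1) and (A2). For $n\ge2$ the variable $y_n=\langle e_n,\eta\rangle$ is strictly decreasing in $X_{(1)}$, so its law has no atoms.

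\begin{example}[No minimiser]
The rationals are contained in a $G_\delta$ set $N$ such that $P(y_n\in N)=0$ for all $n\ge2$. Being a dense $G_\delta$, the set $N$ has the cardinality of the continuum in every nondegenerate interval. Split $\Theta\setminus\{0\}$ into nondegenerate intervals $J$ of length at most $\operatorname{dist}(J,0)^2$. Let $g$ map each $J$ bijectively onto $J\cap N$, let $g(0)=0$, and put $f_\theta=g(\theta)\eta$. Then
\[
\|\xi_n(\theta)\|^2=\|e_n\|^2-y_n^2+(y_n-g(\theta))^2.
\]
The range of $g$ is dense in $\Theta$ and almost surely omits $y_n$. So, with probability tending to one, the infimum is not attained.
\end{example}

\begin{example}[Several minimisers]
Let $g(\theta)=\theta+\theta^2\sin(\theta^{-2})$ and $g(0)=0$. This function takes every small value $y\ne0$ more than once on the interval $|\theta-y|\le y^2/2$. Indeed, there $\theta^2>y^2/2$, while $\theta^{-2}$ runs through an interval of length of order $1/|y|$, so $g-y$ changes sign many times.

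Choose inductively an orthonormal sequence $w_1,w_2,\dots$ of smooth functions with compact support in $(0,1)$, such that $w_j$ is orthogonal to $\eta$, to $qZ_0$ and to the indicators of the intervals $((i-1)/n,i/n]$, $1\le i\le n\le j$. As $qZ_n$ is constant on these intervals, $w_j\perp e_n$ for $j\ge n$. Let $\omega:[1,\infty)\to\cH$ be a one-to-one $C^1$ path which, during $[j,j+1]$, runs along the quarter of the unit circle from $w_j$ to $w_{j+1}$, with zero speed at the ends. Put $f_0=0$ and
\[
f_\theta=g(\theta)\eta+\varphi(g(\theta))\,\omega(|\theta|^{-3}),\qquad\theta\ne0.
\]
Here $\varphi$ is smooth and positive on $\R\setminus\{0\}$, and so small near $0$ that the second term is $O(\theta^2)$ in $C^1[0,1]$. This choice is possible because $|\theta|/2\le|g(\theta)|\le2|\theta|$.

The map $\theta\mapsto qZ_\theta$ is differentiable at every point. It is one-to-one, since $f_\theta$ determines $g(\theta)$, hence the sign of $\theta$, and then $|\theta|$. For $0<|\theta|\le n^{-1/3}$ we have
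\[
\|\xi_n(\theta)\|^2=\|e_n-g(\theta)\eta\|^2+\varphi(g(\theta))^2,
\]
which depends on $\theta$ only through $g(\theta)$. By Theorem \ref{thm:main}, with probability tending to one there is a minimiser with $|\theta|\le n^{-1/3}/4$. It is almost surely nonzero, because the derivative of $\|\xi_n(\theta)\|^2$ at $0$ is $-2y_n$. The nearby points with the same value of $g$ are then minimisers as well.
\end{example}

\section{Conclusions}\label{sec:concl}

The expansion and the limit law of the MD estimator based on $qZ$ or $qD$ follow from Pythagoras' theorem, the linearisation of a single sample quantile and the classical central limit theorem. Identifiability, differentiability at the true parameter and boundedness are sufficient for this. Convergence of the empirical curve as a process is not needed, so in a given model only a bound on its norm has to be checked. An exact minimiser may fail to exist or to be unique under the original assumptions. For continuously differentiable models of continuous distributions, including the Weibull model, it exists and is unique with probability tending to one.

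\end{document}
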